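\documentclass[10pt, onecolumn]{IEEEtran}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\huge Highly Extendible States with\\ Maximal Entanglement Close to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximal entanglement, introduced by Beigi, is the least $\lambda$ such that a bipartite state is a mixture of states with maximal correlation at most $\lambda$. It vanishes exactly on separable states, which are the states that can be shared by any number of parties. We show that this fact has no approximate version that is independent of the dimension. For every $k\geq 3$ and $\delta>0$ we construct a symmetric pure state of $k$ parties whose two-party marginal has trace distance at least $1-\lambda-\delta$ from every state of maximal entanglement $\lambda$. No state can exceed $1-\lambda$ in this respect. The bound holds even if maximal correlation is computed with hermitian observables only. The local dimension is at most doubly exponential in $k$, and for the hermitian version we prove that an exponential dimension is necessary. With a larger dimension and a mixed $k$-partite state, the marginal can also be given a positive partial transpose.
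\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharing maximal entanglement}

Imagine $k$ parties who hold a permutation-invariant quantum state, and let Alice and Bob be two of them. We call their state $\rho_{AB}$ \emph{$k$-exchangeable}. Such a state is $(k-1)$-\emph{extendible}: there is a state on $AB_1\dots B_{k-1}$ whose marginal on every $AB_t$ is $\rho_{AB}$. A state that is extendible to all orders is separable, so for large $k$ one expects Alice and Bob to be only weakly entangled. Whether this holds uniformly in the dimension depends on how entanglement is measured.

We study this question for the measure proposed in~\cite{Beigi14}. The maximal correlation of a state~\cite{Beigi12} is
\begin{align}
\mu(\rho_{AB})=\max\,\, & |\tr(\rho_{AB}\, X\otimes Y^{\dagger})|\label{eq:mu}\\
& \tr(\rho_AX) = \tr(\rho_B Y) =0,\nonumber\\
& \tr(\rho_A XX^{\dagger}) = \tr(\rho_B YY^{\dagger}) =1,\nonumber
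\end{align}
and its \emph{maximal entanglement} is
$$\mu_{\ent}(\rho_{AB})=\inf\Big\{\max_x\mu\big(\tau^{(x)}_{AB}\big):\ \rho_{AB}=\sum_x p_x\tau^{(x)}_{AB}\Big\},$$
where the infimum runs over decompositions into density matrices. Beigi~\cite{Beigi14} proves that $\mu_\ent$ is quasi-convex, vanishes only on separable states, does not increase under local operations, and satisfies $\mu_\ent(\rho^{\otimes n})=\mu_\ent(\rho)$. He points out that the last property prevents it from being monogamous. Indeed, Alice may keep one Bell pair with Bob and another with Charlie. That example relies on Alice knowing which of her qubits is paired with whom. It leaves open whether the entanglement of a $k$-exchangeable state must be weak.

Two familiar examples suggest that it must. The first is the antisymmetric state on $\mathbb C^k\otimes \mathbb C^k$. It is $k$-exchangeable and has trace distance $1/2$ from the separable states, and it is the standard obstacle to dimension-free de Finetti theorems and monogamy relations~\cite{CKMR, CSW, Lancien}. Yet its maximal correlation is only $1/(k-1)$, and the same is true of all its tensor powers.

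The second example is the marginal of the $k$-qubit W state,
\begin{align}\label{eq:W}
\rho^{W}=\Big(1-\frac 2k\Big)\ket{00}\bra{00}+\frac 2k\ket{\psi^+}\bra{\psi^+},\qquad \ket{\psi^+}=\frac{1}{\sqrt2}\big(\ket{01}+\ket{10}\big).
\end{align}
We will see in Section~\ref{sec:measured} that $\mu_\ent(\rho^W)=1$. This value is fragile, since $\rho^W$ is within $2/k$ of a product state. It is also due entirely to non-hermitian operators in~\eqref{eq:mu}: the outcomes of local measurements on $\rho^W$ have maximal correlation at most $2/k$.

So one may hope for a weak de Finetti theorem, saying that in any dimension a $k$-exchangeable state is close to a mixture of states with weakly correlated measurement outcomes. Other weakenings of the de Finetti theorem have been successful. If the distance to separable states is tested by restricted measurements, the error depends only logarithmically on the dimension~\cite{BCY, BH, LOCC}. For bosonic states and the Hilbert--Schmidt norm, Jeronimo, Wu and Xu~\cite{JWX} have recently removed the dimension altogether.

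We show that this hope fails by the largest possible margin. Let $\nu_\ent\leq\mu_\ent$ be the variant of maximal entanglement in which $X,Y$ are hermitian. For every $k\geq3$ and $\delta>0$ we construct, in a large finite dimension, a $k$-exchangeable state $\rho$ such that
\begin{align}\label{eq:main}
\tfrac12\|\rho-\sigma\|_1\geq 1-\nu_\ent(\sigma)-\delta\qquad\text{for all states }\sigma.
\end{align}
Taking $\sigma=\rho$ gives $\mu_\ent(\rho)\geq\nu_\ent(\rho)\geq1-\delta$. Apart from $\delta$, the bound~\eqref{eq:main} cannot be improved for any state $\rho$, exchangeable or not. The reason is that $\lambda\rho+(1-\lambda)\rho_A\otimes\rho_B$ has maximal correlation at most $\lambda$ and lies within $1-\lambda$ of $\rho$. We also show that $\rho$ can be chosen with a positive partial transpose (PPT), and that for small $\delta$ the bound~\eqref{eq:main} forces the dimension to be exponential in $k$.

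The construction borrows from traitor tracing. A decomposition of $\rho_{AB}$ amounts to a measurement by the remaining parties, whose outcome is announced. To remove a correlation between Alice and Bob, the announcement must describe the variable that they have in common. We arrange that any such description reveals, to both of them, the identity of one of the remaining parties. Alice and Bob then move on to a variable that this party does not hold. Tracing an estimate back to its source is the idea of fingerprinting codes~\cite{BS}, and our inner-product test is modelled on that of Dwork et al.~\cite{DSSUV}. Using a key for each subset of users, and excluding traced users one by one, are ideas from broadcast encryption and dynamic traitor tracing~\cite{FN, FT}. What we have to add is that the tracing works against a measurement on the whole purification of $\rho_{AB}$, and that Alice and Bob reach the same verdict without communicating.

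%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Maximal correlation of measurement outcomes}\label{sec:measured}

We begin with notation. We write $[k]=\{1,\dots,k\}$, and $\dist(z,z')$ for the fraction of coordinates in which $z,z'\in\{\pm1\}^m$ differ. The trace distance is $\frac12\|\rho-\sigma\|_1$, and the fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The theorems concern finite dimensional registers, but the space $L^2(\mathbb R^N)$ appears in the construction. If $f$ is a probability density on $\mathbb R^N$, then $\sqrt f$ is a unit vector of this space, and measuring its position gives a sample from $f$.

Let $\nu(\rho_{AB})$ be the value of~\eqref{eq:mu} when $X$ and $Y$ are required to be hermitian (an empty maximum is $0$). Define $\nu_\ent$ from $\nu$ as $\mu_\ent$ is defined from $\mu$. Then $\nu(\rho_{AB})$ is the largest classical maximal correlation that local measurements on $\rho_{AB}$ can produce. One direction follows by measuring $X$ and $Y$. The other follows from the inequality $(\sum_a g(a)M_a)^2\leq\sum_a g(a)^2M_a$, valid for a measurement $\{M_a\}$ and a real function $g$. Hence $\nu$ is the smallest quantum extension of maximal correlation that is monotone under local operations, and our lower bounds apply to all such extensions. George and Tomamichel~\cite{GT} study a family of them.

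It is stated in~\cite{Beigi14} that hermitian operators suffice in~\eqref{eq:mu}, but $\mu$ and $\nu$ have to be distinguished (see also~\cite{GT}, where the possibility of $\mu=1$ without a common bit is attributed to Beigi). To see this, let $a=\ket0\bra1$, and let $\tau$ be any state supported on the span of $\ket{00}$ and $\ket{\psi^+}$. Then $(a\otimes I)\tau=(I\otimes a)\tau$. The operators $X=Y=(a-\tr(\tau_Aa)I)^\dagger$ therefore have mean zero and satisfy
$$\tr(\tau\, X\otimes Y^\dagger)=\tr(\tau_AXX^\dagger)=\tr(\tau_BYY^\dagger).$$
This number is positive unless $\tau=\ket{00}\bra{00}$, and so $\mu_\ent(\rho^W)=1$. In contrast, expanding in Pauli matrices gives $\nu(\rho^W)=2/k$.

Two lemmas will be needed later. The first turns common randomness into a lower bound on $\nu_\ent$. It plays the role that the fidelity with a Bell state plays in~\cite[Lemma~1]{Beigi14}.

\begin{lemma}\label{lem:witness}
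Let $\Pi$ be a projection on $\cH_A\otimes\cH_B$. Suppose that for every state $\omega$ supported on $\Pi$ there are local measurements, with outcome distribution $Q$ on $\omega$, and a finite set $K$ of outcomes such that
\begin{align}\label{eq:key}
\sum_{a\in K}Q(a,a)\geq1-\epsilon,\qquad\quad Q(a,a)\leq \frac1M\quad\text{for all }a\in K.
\end{align}
Then every state $\sigma$ satisfies
$$\tr(\Pi\sigma)\leq\nu_\ent(\sigma)+2\sqrt\epsilon+2/\sqrt M.$$
\end{lemma}

\begin{pf}
Let $\tau$ be a state with $w=\tr(\Pi\tau)>0$, and put $\omega=\Pi\tau\Pi/w$. Then $F(\tau,\omega)=\sqrt w$. Apply the measurements that belong to $\omega$ to the state $\tau$, and call the outcome distribution $P$. Let $u_a=\sqrt{P_A(a)P_B(a)}$, so that $\sum_au_a\leq1$. The maximal correlation of $P$ is at most $\nu(\tau)$. Using it on the indicator functions of $a$ gives
$$P(a,a)\leq u_a^2+\nu(\tau)u_a.$$
By the monotonicity of fidelity and the Cauchy--Schwarz inequality,
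\begin{align*}
\sqrt w\leq\sum_{a,b}\sqrt{P(a,b)Q(a,b)}
&\leq\sqrt\epsilon+\sum_{a\in K}u_a\sqrt{Q(a,a)}+\sqrt{\nu(\tau)}\sum_{a\in K}\sqrt{u_aQ(a,a)}\\
&\leq\sqrt\epsilon+1/\sqrt M+\sqrt{\nu(\tau)}.
\end{align*}
Since $\sqrt w+\sqrt{\nu(\tau)}\leq2$, we get $\tr(\Pi\tau)\leq\nu(\tau)+2\sqrt\epsilon+2/\sqrt M$. This is trivially true when $w=0$ as well. Averaging it over an arbitrary decomposition of $\sigma$ proves the lemma.
\end{pf}

The second lemma concerns square roots of Gaussian densities. If a linear statistic is nearly independent of some of the coordinates, then no quantum measurement on those coordinates can predict it.

\begin{lemma}\label{lem:gauss}
Let $(U,V)$ be a centered Gaussian vector with density $f$. Let $L$ be a non-zero linear function of $U$, and put $\kappa^2=\Var(\E[L|V])/\Var(L)$. Take $m$ copies of the state $\sqrt f$. Apply any joint measurement with outcome $z\in\{\pm1\}^m$ to the $V$ registers. Measure the positions of the $U$ registers, and let $\vec L\in\mathbb R^m$ list the resulting values of $L$. Then for every $s>0$,
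$$\Pr\Big[\frac{|z\cdot\vec L|}{m}>s\Big]\leq\frac{\Var(L)}{ms^2}+\kappa\sqrt m.$$
\end{lemma}

\begin{pf}
An invertible linear change of the coordinates $U$ is a unitary on the $U$ register, so we may assume that $U=(L,U')$. Consider the Gaussian density
$$\tilde f(\ell,u',v)=f(\ell)\,f(v)\,f(u'|\ell,v),$$
in which the factors are marginal and conditional densities of $f$. The mutual information of $L$ and $V$ under $f$ is $-\frac12\ln(1-\kappa^2)$. Thus Jensen's inequality gives
$$\int\sqrt{f\tilde f}=\int\sqrt{f(\ell,v)f(\ell)f(v)}\geq e^{-I(L;V)/2}=(1-\kappa^2)^{1/4}.$$
The trace distance between $m$ copies of $\sqrt f$ and $m$ copies of $\tilde f^{1/2}$ is therefore at most $\big(1-(1-\kappa^2)^{m/2}\big)^{1/2}\leq\kappa\sqrt m$.

Under $\tilde f$ the variable $L$ is uncorrelated with $V$. After subtracting suitable multiples of $L$ from the coordinates of $U'$, it is uncorrelated with $U'$ too. It is then independent of $(U',V)$, so $\tilde f^{1/2}$ is a product vector across $L$ and $(U',V)$. In $m$ copies of this state, $\vec L$ is independent of $z$, and $z\cdot\vec L/m$ has mean $0$ and variance $\Var(L)/m$. Chebyshev's inequality completes the proof.
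\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A traceable multipartite state}\label{sec:state}

In this section the parties carry labels $1,\dots,k$, where $k\geq3$. The state will be symmetrized in the next section. Let $1/\gamma\geq k$ be an integer, and put
$$m=\gamma^{-3}.$$
By a \emph{group} we mean a set $J\subseteq[k]$ with $|J|\geq2$. For every group take vectors $G^J$ and $\Theta^J_{il}$, for $i,l\in J$. All these vectors are independent standard Gaussians in $\mathbb R^m$. Define
\begin{align}\label{eq:Z}
Z_l^J=G^J+\gamma\sum_{i\in J}\Theta^J_{il},\qquad l\in J.
\end{align}
The \emph{data} of party $i$ consist of $Z_i^J$ and $\Theta^J_{il}$, for all groups $J\ni i$ and all $l\in J\setminus\{i\}$. Thus each member of a group has a slightly noisy copy of $G^J$, and knows one term of the noise of every other member. Nobody holds $G^J$ or $\Theta^J_{ll}$. Because of the terms $\Theta^J_{ll}$, the data of all parties have a joint density $f$. We let
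$$\ket{\Psi_0}=\sqrt f,$$
where the register of party $i$ is the $L^2$ space of its own coordinates. This state is a tensor product over the groups, and each factor consists of $m$ identical copies.

From its data, a party $i\in J$ can compute the string $S_i^J\in\{\pm1\}^m$ of signs of $Z_i^J$. For $z\in\{\pm1\}^m$ it can also compute the \emph{scores}
$$q_i^J(z,l)=\frac{z\cdot\Theta^J_{il}}{\gamma m}\quad\text{for }l\in J\setminus\{i\},\qquad\qquad q_i^J(z,i)=0.$$
The score of $l$ estimates how much party $l$ has contributed to $z$. Fix $0<\eta<1$. For distinct $i,j\in J$, we say that the data of the ordered pair $(i,j)$ are \emph{$(J,z)$-good} if the following hold:
\begin{enumerate}
\item[(a)] $\dist(S_i^J,S_j^J)\leq\eta$.
\item[(b)] $|q_i^J(z,l)-q_j^J(z,l)|\leq\eta$ for all $l\in J$.
\item[(c)] If $\dist(z,S_i^J)\leq1/100$, then $\sum_{l\in J}q_i^J(z,l)\geq1/4$.
\end{enumerate}
Condition (c) says that an accurate guess $z$ gives somebody a large score. By (b) the two parties find almost the same scores. The next lemma shows that the remaining parties cannot find a guess that violates these conditions.

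\begin{lemma}\label{lem:trace}
Let $i\neq j$. In the state $\ket{\Psi_0}$, measure the positions of parties $i$ and $j$. To the other $k-2$ parties apply any joint measurement whose outcome is a group $J\ni i,j$ and a string $z\in\{\pm1\}^m$. The probability that the data of $(i,j)$ are not $(J,z)$-good is $O(k2^k\sqrt\gamma/\eta^2)$.
\end{lemma}

\begin{pf}
By the union bound we may fix $J$, keep only the outcome $z$, and prove the bound $O(k\sqrt\gamma/\eta^2)$. The factors of $\ket{\Psi_0}$ that belong to other groups then only provide an ancilla for the measurement. We drop the superscript $J$ and put $n=|J|$. We will apply Lemma~\ref{lem:gauss} with $U$ being one of the $m$ copies of the data of $i$ and $j$, and $V$ the same copy of the data of $J\setminus\{i,j\}$.

(a) In each coordinate, the signs of $Z_i$ and $G$ differ with probability $\frac1\pi\arctan(\gamma\sqrt n)$, and likewise for $Z_j$. So $\E\,\dist(S_i,S_j)\leq\gamma\sqrt k$, and (a) fails with probability at most $\gamma\sqrt k/\eta$.

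(b) We have $q_i(z,l)-q_j(z,l)=z\cdot\vec L/m$, where
$$\gamma\vec L=\begin{cases}\Theta_{il}-\Theta_{jl}&\quad l\neq i,j,\\ \Theta_{ij}&\quad l=j,\\ -\Theta_{ji}&\quad l=i.\end{cases}$$
In the first case the other parties' data depend on $\Theta_{il}$ and $\Theta_{jl}$ only through their sum. In the other two cases those data do not involve $\vec L$ at all. Hence $\kappa=0$ and $\Var(L)\leq2/\gamma^2$. By Lemma~\ref{lem:gauss} and a union bound over $l$, condition (b) fails with probability at most $2k\gamma/\eta^2$.

(c) We have $z\cdot Z_i/m-\sum_lq_i(z,l)=z\cdot\vec L/m$, where now
\begin{align}\label{eq:stein}
\vec L=Z_i-\frac1\gamma\sum_{l\neq i}\Theta_{il}=\Big(G-\frac1\gamma\sum_{l\neq i}\Theta_{il}\Big)+\gamma\sum_{p\in J}\Theta_{pi}.
\end{align}
In each coordinate, the term in parentheses has covariance $1-1=0$ with $Z_p$ for every $p\neq i$. It is also uncorrelated with every $\Theta_{pl}$ with $p\neq i$. So it is independent of $V$, and only the last term of~\eqref{eq:stein} contributes to $\E[L|V]$. Therefore
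$$\Var(\E[L|V])\leq n\gamma^2,\qquad\quad\frac{n-1}{\gamma^2}\leq\Var(L)=1+\frac{n-1}{\gamma^2}+n\gamma^2\leq\frac{2k}{\gamma^2}.$$
In particular $\kappa^2\leq2\gamma^4$. By Lemma~\ref{lem:gauss}, except with probability $32k\gamma+\sqrt{2\gamma}$ we have
\begin{align}\label{eq:sum}
\sum_{l\in J}q_i(z,l)\geq\frac{z\cdot Z_i}{m}-\frac14.
\end{align}

Write $Z_i=\sqrt{1+n\gamma^2}\,g$, where $g$ is a standard Gaussian vector. Since $\sqrt{2/\pi}>3/4$, Chebyshev's inequality shows that $\|g\|_1\geq3m/4$ and $\|g\|_2^2\leq3m/2$, except with probability $O(1/m)$. If these two bounds hold and $\dist(z,S_i)\leq1/100$, then
$$z\cdot g\geq\|g\|_1-2\sqrt{m/100}\,\|g\|_2\geq m/2.$$
Thus $z\cdot Z_i\geq m/2$, and~\eqref{eq:sum} gives (c). The failure probabilities add up to $O(k\sqrt\gamma/\eta^2)$.
\end{pf}

The proof explains the choice of $m$. We need $m\gg\gamma^{-2}$ for the scores to concentrate, and $m\ll\gamma^{-4}$ for the vector~\eqref{eq:stein} to stay hidden.

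We now pass to finite dimensions. For each party $i$ we will choose a subspace $\cH_i$ of its register, with an orthonormal basis made of the normalized indicator functions of finitely many disjoint cubes. The position measurement restricts to a measurement on $\cH_i$. Let $T_{ij}^{J,z}$ be the measurement operator on $\cH_i\otimes\cH_j$ of the event that the data are not $(J,z)$-good. It is the compression of a multiplication operator, so it is \emph{diagonal} in the basis of cubes.

\begin{lemma}\label{lem:finite}
For every $k\geq3$ and $0<\eta<1$ one can choose $\gamma$, spaces $\cH_i$ as above with $\log\dim\cH_i\leq(2^k/\eta)^{O(1)}$, and a unit vector $\ket\Psi\in\cH_1\otimes\dots\otimes\cH_k$ with the following property. For all $i\neq j$ there is a projection $\Pi_{ij}$ on $\cH_i\otimes\cH_j$ such that the marginal $\rho_{ij}$ of $\ket\Psi$ satisfies $\tr(\Pi_{ij}\rho_{ij})\geq1-\eta$, and
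\begin{align}\label{eq:uniform}
\Pi_{ij}\,T_{ij}^{J,z}\,\Pi_{ij}\leq\eta\,\Pi_{ij}\qquad\text{for all }J\ni i,j\text{ and all }z\in\{\pm1\}^m.
\end{align}
\end{lemma}

\begin{pf}
Choose $1/\gamma\leq(2^k/\eta)^{O(1)}$ so large that the bound of Lemma~\ref{lem:trace} is at most $\eta^2/2-\gamma$.

The density $f$ has $N\leq k^22^km$ coordinates, each of variance at most $2$. Each coordinate has conditional variance at least $\gamma^2$ given the others. For a coordinate of $Z_l^J$ this is due to the term $\gamma\Theta^J_{ll}$. For a coordinate of $\Theta_{il}^J$, the other data involve it only through $\Theta_{il}^J+\Theta_{ll}^J$, which leaves variance at least $1/2$. If $\Sigma$ is the covariance matrix of $f$, it follows that
$$\|\nabla\Psi_0\|^2=\tfrac14\tr(\Sigma^{-1})\leq N/(4\gamma^2).$$
Divide $[-R,R]^N$ into cubes of side $1/R$, where $R$ is an integer. The functions that are constant on each cube and vanish elsewhere form a space $\cH_1\otimes\dots\otimes\cH_k$. We use the Poincar\'e inequality on each cube and Chebyshev's inequality outside $[-R,R]^N$. They show that the squared distance of $\Psi_0$ from this space is at most
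$$\frac{N}{4\pi^2\gamma^2R^2}+\frac{2N}{R^2}.$$
So with $R=O(\sqrt N/\gamma^2)$ the space contains a unit vector $\Psi$ with $\|\Psi-\Psi_0\|\leq\gamma$. Moreover $\log\dim\cH_i\leq N\log(2R^2)\leq(2^k/\eta)^{O(1)}$.

Fix $i\neq j$, and write $T_\alpha$ for $T_{ij}^{J,z}$, where $\alpha=(J,z)$. The other parties purify $\rho_{ij}$. So every decomposition $\rho_{ij}=\sum_\alpha\rho_\alpha$ into positive semidefinite operators is produced by a measurement on them~\cite{HJW}. Extend this measurement arbitrarily to their full registers. Replacing $\Psi$ by $\Psi_0$ changes probabilities by at most $\gamma$, so Lemma~\ref{lem:trace} gives $\sum_\alpha\tr(T_\alpha\rho_\alpha)\leq\eta^2/2$. By semidefinite programming duality,
$$\max\Big\{\sum_\alpha\tr(T_\alpha\rho_\alpha):\ \rho_\alpha\geq0,\ \sum_\alpha\rho_\alpha=\rho_{ij}\Big\}=\inf\big\{\tr(W\rho_{ij}):\ W\geq T_\alpha\text{ for all }\alpha\big\}.$$
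There is no gap because the second program is strictly feasible. Hence some $W$ satisfies $W\geq T_\alpha\geq0$ for all $\alpha$ and $\tr(W\rho_{ij})\leq\eta^2$. Let $\Pi_{ij}$ be the spectral projection of $W$ for the interval $[0,\eta]$. Then $\Pi_{ij}T_\alpha\Pi_{ij}\leq\Pi_{ij}W\Pi_{ij}\leq\eta\Pi_{ij}$. Finally, $I-\Pi_{ij}\leq W/\eta$ gives $\tr(\Pi_{ij}\rho_{ij})\geq1-\eta$.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Maximal entanglement of extendible states}

From now on the label is a part of the register, so Alice and Bob each know their own label but not that of the other. We show that~\eqref{eq:uniform} still lets them agree on a random outcome of large min-entropy. To compare strings they sample a few coordinates, as in locality-sensitive hashing~\cite{IM}. The auxiliary spaces $\cK_i$ in the next lemma are needed only for Theorem~\ref{thm:ppt}.

\begin{lemma}\label{lem:extract}
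Let $\cK_1,\dots,\cK_k$ be finite dimensional spaces, and let $\cH_A=\cH_B=\bigoplus_i\cH_i\otimes\cK_i$. For $i\neq j$ let $\Pi_{ij}$ be a projection on $(\cH_i\otimes\cK_i)\otimes(\cH_j\otimes\cK_j)$ that satisfies~\eqref{eq:uniform}, with $T_{ij}^{J,z}$ acting trivially on $\cK_i\otimes\cK_j$. Then for all positive integers $M$ and $r$, the projection $\Pi=\bigoplus_{i\neq j}\Pi_{ij}$ satisfies the hypothesis of Lemma~\ref{lem:witness} with
$$\epsilon=2^k\big[(1+r+M+4k^2)\eta+M(0.99)^r\big].$$
\end{lemma}

\begin{pf}
Let $\omega$ be supported on $\Pi$. Alice measures her label $i$ and her data, and Bob measures his label $j$ and his data. We call this a \emph{run}. In every run $i\neq j$. By~\eqref{eq:uniform}, for every fixed $J$ and $z$,
\begin{align}\label{eq:fixed}
\Pr\big[\,i,j\in J\text{ and the data are not }(J,z)\text{-good}\,\big]\leq\eta.
\end{align}

The measurements will depend on the following random choices. They are made independently of the run, and will be fixed at the end.
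\begin{itemize}
\item Choose $c_1,\dots,c_r\in[m]$ independently and uniformly, and let $h(z)=(z_{c_1},\dots,z_{c_r})$.
\item Given $h$, let $w(J,y)=\Pr[i\in J,\ h(S_i^J)=y]$. Call $(J,y)$ \emph{heavy} if $w(J,y)>1/M$, and \emph{light} otherwise. For each heavy pair draw a string $z(J,y)$ from the distribution of $S_i^J$ conditioned on $i\in J$ and $h(S_i^J)=y$.
\item Independently choose a threshold $t$ uniformly in $(0,\frac1{4k})$.
\end{itemize}

A party whose label is $p$ starts with $J=[k]$ and repeats two steps.
\begin{enumerate}
\item[1.] Compute $y=h(S_p^J)$. If $(J,y)$ is light, output $(J,y)$ and stop.
\item[2.] Otherwise find the least $l\in J$ with $q_p^J(z(J,y),l)>t$, and replace $J$ by $J\setminus\{l\}$. If there is no such $l$, or if $|J|=2$, output $\perp$ and stop instead.
\end{enumerate}
A party gives itself the score $0$, so it never removes its own label, and the procedure is well defined. Let $K$ be the set of light pairs. Alice outputs $(J,y)\in K$ with probability at most $w(J,y)\leq1/M$. This is the second condition in~\eqref{eq:key}.

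For the first condition, fix a group $J$ and consider four events. In each of them it is understood that $i,j\in J$, and $y$ stands for $h(S_i^J)$. Probabilities are taken over the run and the random choices.

(E1) $h(S_j^J)\neq y$. By~\eqref{eq:fixed} and condition (a), this has probability at most $\eta+r\eta$.

(E2) $(J,y)$ is heavy and $\dist(z(J,y),S_i^J)>1/100$. Let $S,S'$ be Alice's strings for the group $J$ in two independent runs, a string being undefined when her label is not in $J$. Given $h$, the probability of (E2) is
$$\sum_{y':\,(J,y')\text{ heavy}}\frac{\Pr\big[h(S)=h(S')=y',\ \dist(S,S')>\frac1{100}\big]}{w(J,y')}\leq M\Pr\big[h(S)=h(S'),\ \dist(S,S')>\tfrac1{100}\big].$$
The average of the right side over $h$ is at most $M(0.99)^r$.

(E3) $(J,y)$ is heavy and the data are not $(J,z(J,y))$-good. There are fewer than $M$ heavy pairs for $J$, and their strings are independent of the run. By~\eqref{eq:fixed} the probability is at most $M\eta$.

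(E4) $(J,y)$ is heavy, (E3) does not occur, and for some $l\in J$ exactly one of the scores $q_i^J(z(J,y),l)$ and $q_j^J(z(J,y),l)$ exceeds $t$. By condition (b), $t$ must fall in one of at most $k$ intervals of length at most $\eta$, which are independent of $t$. The probability is at most $4k^2\eta$.

Summing over $J$, we find that with probability at least $1-\epsilon$ none of these events occurs for any group. Fix the random choices so that this remains true for the probability over the run alone.

Consider a run in which none of the events occurs. Suppose that Alice and Bob have reached the same group $J$ and that $i,j\in J$, as is the case at the start. Since (E1) does not occur, they compute the same $y$. If $(J,y)$ is light, both output it. Otherwise, since (E2) and (E3) do not occur, condition (c) applies to $z(J,y)$. So one of Alice's scores is at least $1/(4k)>t$. Since (E4) does not occur, Alice and Bob find the same non-empty set of labels with score above $t$. This set does not contain $i$, because Alice gives $i$ the score $0$. It does not contain $j$, because Bob gives $j$ the score $0$. Hence $|J|\geq3$, and both move to the same smaller group, which still contains $i$ and $j$. The group cannot shrink forever, so they end by outputting the same element of $K$.
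\end{pf}

All the ingredients of the main result are now in place.

\begin{theorem}\label{thm:main}
For every $k\geq3$ and $0<\delta<1$ there are a dimension $d$ with $\log d\leq(2^k/\delta)^{O(1)}$, a unit vector in the symmetric subspace of $(\mathbb C^d)^{\otimes k}$ with two-party marginal $\rho_{AB}$, and a projection $\Pi$ on $\mathbb C^d\otimes\mathbb C^d$ such that
\begin{align}\label{eq:thm}
\tr(\Pi\rho_{AB})\geq1-\delta,\qquad\quad\tr(\Pi\sigma_{AB})\leq\nu_\ent(\sigma_{AB})+\delta\quad\text{for all states }\sigma_{AB}.
\end{align}
\end{theorem}

\begin{pf}
Let $M=\lceil16/\delta^2\rceil$, let $r$ be the least integer with $2^kM(0.99)^r\leq\delta^2/32$, and let
\begin{align}\label{eq:eta}
\eta=\frac{\delta^2}{32\cdot2^k(1+r+M+4k^2)}.
\end{align}
Then $1/\eta\leq(2^k/\delta)^{O(1)}$. Take $\cH_i$, $\ket\Psi$ and $\Pi_{ij}$ from Lemma~\ref{lem:finite}, and put $\mathbb C^d=\bigoplus_i\cH_i$ and $\Pi=\bigoplus_{i\neq j}\Pi_{ij}$. Lemma~\ref{lem:extract} applies with $\cK_i=\mathbb C$ and $\epsilon\leq\delta^2/16$. Lemma~\ref{lem:witness} then gives the second inequality in~\eqref{eq:thm}.

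Regard $\ket\Psi$ as a vector in $(\mathbb C^d)^{\otimes k}$, and let
$$\ket\Phi=\frac1{\sqrt{k!}}\sum_\pi P_\pi\ket\Psi,$$
where $P_\pi$ permutes the registers. Different terms have different sequences of labels. So they are orthogonal, and $\ket\Phi$ is a symmetric unit vector. Since $\Pi$ preserves the labels, there are no cross terms in its expectation, and the marginal $\rho_{AB}$ of $\ket\Phi$ satisfies
$$\tr(\Pi\rho_{AB})=\frac1{k(k-1)}\sum_{i\neq j}\tr(\Pi_{ij}\rho_{ij})\geq1-\eta\geq1-\delta.$$
\end{pf}

With $\delta/2$ in place of $\delta$, the next corollary gives~\eqref{eq:main}.

\begin{corollary}\label{cor:main}
Suppose that $\rho_{AB}$ satisfies~\eqref{eq:thm} for some projection $\Pi$.
\begin{enumerate}
\item[{\rm(a)}] $\frac12\|\rho-\sigma\|_1\geq1-\nu_\ent(\sigma)-2\delta\geq1-\mu_\ent(\sigma)-2\delta$ for every state $\sigma$.
\item[{\rm(b)}] If $\sigma$ is obtained from any number of copies of a state $\xi$ by local operations and shared randomness, then $\frac12\|\rho-\sigma\|_1\geq1-\mu_\ent(\xi)-2\delta$.
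\end{enumerate}
\end{corollary}

\begin{pf}
(a) follows from $\frac12\|\rho-\sigma\|_1\geq\tr(\Pi(\rho-\sigma))$. For (b), the properties of $\mu_\ent$ recalled in the first section give $\mu_\ent(\sigma)\leq\mu_\ent(\xi)$.
\end{pf}

For example, a Bell state mixed with white noise of weight $\theta$ has maximal correlation $1-\theta$. Without communication, no supply of such pairs brings Alice and Bob closer than $\theta-2\delta$ to $\rho$, although $\rho$ can be shared by $k$ parties.

It is natural to ask whether the example can also be made undistillable. Horodecki et al.~\cite{HHHO} showed that a state can be made PPT, while keeping what is secret in it, by applying random phases and storing them in data hiding states. Badzi\c{a}g et al.~\cite{Badziag} used such states to obtain PPT states far from the separable ones. We apply this technique to all pairs of parties at once, with hiding states of the type used in~\cite{HPHH}.

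\begin{theorem}\label{thm:ppt}
For every $k\geq3$ and $0<\delta<1$ there are, in some finite dimension, a $k$-exchangeable PPT state $\rho_{AB}$ and a projection $\Pi$ that satisfy~\eqref{eq:thm}.
\end{theorem}

\begin{pf}
Take $M$, $r$, $\eta$, $\cH_i$, $\ket\Psi$ and $\Pi_{ij}$ as in the previous proof, and let $n=\sum_i\dim\cH_i$. A string $s\in\{\pm1\}^n$ assigns a sign to every basis vector of every $\cH_i$. This defines a product $U_s$ of local diagonal unitaries. Let $\rho_{ij}^s$ and $\Pi_{ij}^s$ be the conjugates of $\rho_{ij}$ and $\Pi_{ij}$ by the corresponding factors of $U_s$. For uniform $s$, the average $\E_s\rho_{ij}^s$ is the diagonal part of $\rho_{ij}$.

Let $D$ be a power of $2$, and let $(H_{uv})$ be the symmetric $D\times D$ Sylvester--Hadamard matrix, with entries $\pm1$. On two registers, each equal to $\mathbb C^D\otimes\mathbb C^2$, define
$$X=\sum_{u,v}H_{uv}\ket{uv}\bra{vu}\otimes\sigma_z\otimes\sigma_z,\qquad\quad\xi_\pm=\frac{I\pm X}{4D^2}.$$
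The operator $X$ is hermitian, $X^2=I$, and both of its partial traces vanish. So $\xi_+$ and $\xi_-$ are states with orthogonal supports and maximally mixed marginals. The same holds for the states $\xi_s=\bigotimes_{b=1}^n\xi_{s_b}$. Writing $\Gamma$ for the partial transpose, we have
$$X^\Gamma=\sum_{u,v}H_{uv}\ket{uu}\bra{vv}\otimes\sigma_z\otimes\sigma_z,\qquad\quad|X^\Gamma|=\sqrt D\sum_u\ket{uu}\bra{uu}\otimes I.$$
Thus $|X^\Gamma|$ is diagonal, and $\tr|X^\Gamma|/(4D^2)=D^{-1/2}$.

Give every pair of parties its own copy of $\xi_s$, and let
$$\Omega=\E_s\Big[U_s\ket\Psi\bra\Psi U_s\otimes\bigotimes_{i<j}\xi_s^{(ij)}\Big].$$
Let $\cK_i$ be the space of the new registers of party $i$. The marginal of $\Omega$ on parties $i,j$ is $\Omega_{ij}=\E_s[\rho_{ij}^s\otimes\xi_s]$, up to maximally mixed factors that we omit. Define the projections
$$\Pi'_{ij}=\sum_s\Pi_{ij}^s\otimes\Lambda_s,$$
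where $\Lambda_s$ projects onto the support of $\xi_s$. Then $\tr(\Pi_{ij}'\Omega_{ij})=\tr(\Pi_{ij}\rho_{ij})\geq1-\eta$. The operators $T_{ij}^{J,z}$ are diagonal and so commute with $U_s$. Hence $\Pi'_{ij}$ satisfies~\eqref{eq:uniform}.

Expanding the tensor product that defines $\xi_s$ gives
$$\Omega_{ij}^\Gamma=(4D^2)^{-n}\sum_{E\subseteq[n]}C_E\otimes(X^\Gamma)^{\otimes E},\qquad\quad C_E=\E_s\Big[(\rho_{ij}^s)^\Gamma\prod_{b\in E}s_b\Big],$$
where $(X^\Gamma)^{\otimes E}$ acts as the identity outside $E$. Here $C_\emptyset$ is the diagonal part of $\rho_{ij}$, so $C_\emptyset\geq0$. Every $C_E$ is hermitian with operator norm at most $1$, because $\Gamma$ preserves the Hilbert--Schmidt norm. Therefore $\Omega_{ij}^\Gamma\geq-N_{ij}$, where
$$N_{ij}=(4D^2)^{-n}\sum_{E\neq\emptyset}I\otimes|X^\Gamma|^{\otimes E},\qquad\quad\tr N_{ij}\leq n^2\big[(1+D^{-1/2})^n-1\big].$$
The operator $N_{ij}$ is diagonal and positive semidefinite, so $\Omega_{ij}+N_{ij}$ is PPT. Take $D$ so large that $\sum_{i<j}\tr N_{ij}\leq\eta$. Extend each $N_{ij}$ by maximally mixed states on all other registers, and let $\Omega'$ be the normalization of $\Omega+\sum_{i<j}N_{ij}$. Its marginal $\Omega'_{ij}$ is proportional to $\Omega_{ij}+N_{ij}$ plus diagonal positive semidefinite terms. So it is PPT, and
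$$\tr(\Pi'_{ij}\Omega'_{ij})\geq\frac{1-\eta}{1+\eta}\geq1-\delta.$$

Finally, embed every party in $\bigoplus_i\cH_i\otimes\cK_i$ and average $\Omega'$ over all permutations of the parties. The two-party marginal $\rho_{AB}$ is the average of the states $\Omega'_{ij}$ over $i\neq j$. It is PPT and satisfies $\tr(\Pi\rho_{AB})\geq1-\delta$ for $\Pi=\bigoplus_{i\neq j}\Pi'_{ij}$. The second inequality in~\eqref{eq:thm} again follows from Lemmas~\ref{lem:extract} and~\ref{lem:witness}.
\end{pf}

Our last result shows that a large dimension cannot be avoided: the weak de Finetti theorem described in the first section is true once $k\gg\log d_A$, where $d_A=\dim\cH_A$. The proof combines the conditioning argument of Brand\~ao and Harrow~\cite{BH} with Grothendieck's inequality, which Alon et al.~\cite{Alon} used in a similar way to pass from discrepancy to eigenvalues of graphs. We need Haagerup's form of the inequality~\cite{Haagerup}. For a bounded bilinear form $u$ on a pair of $C^*$-algebras there are states $\phi_1,\phi_2,\psi_1,\psi_2$ such that for all $X,Y$,
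\begin{align}\label{eq:haagerup}
|u(X,Y)|\leq\|u\|\big(\phi_1(X^\dagger X)+\phi_2(XX^\dagger)\big)^{1/2}\big(\psi_1(Y^\dagger Y)+\psi_2(YY^\dagger)\big)^{1/2}.
\end{align}

\begin{theorem}\label{thm:converse}
Let $\rho_{AB}$ be $k$-extendible and let $0<\lambda\leq1$. Then there is a state $\sigma_{AB}$ with $\nu_\ent(\sigma_{AB})\leq\lambda$ and
$$\frac12\|\rho_{AB}-\sigma_{AB}\|_1\leq\frac8\lambda\sqrt{\frac{2\ln d_A}{k}}.$$
In particular, a $k$-exchangeable state that satisfies~\eqref{eq:main} with $\delta\leq1/4$ has $\ln d_A=\Omega(k)$.
\end{theorem}

\begin{pf}
For a state $\tau_{AB}$ let $u(X,Y)=\tr\big((\tau-\tau_A\otimes\tau_B)X\otimes Y\big)$. Let $c(\tau)$ be the maximum of $u(X,Y)$ over hermitian $X,Y$ of norm at most $1$. Suppose that $B$ is measured with $\{(I\pm Y)/2\}$ for an optimal $Y$. By Pinsker's inequality the outcome has mutual information at least $c(\tau)^2/2$ with $A$, in natural units.

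Take an extension on $AB_1\dots B_k$ and measure $B_1,\dots,B_k$ in turn. Each time use the above measurement for the state $\tau$ of $AB_t$ conditioned on the earlier outcomes. At each step these conditional states form a decomposition of $\rho_{AB}$, and the expected entropy of $A$ drops by at least $\E\,c(\tau)^2/2$. The total drop is at most $\ln d_A$. So at some step we have a decomposition $\rho_{AB}=\E\,\tau$ with
$$\E\,c(\tau)\leq\sqrt{2\ln d_A/k}.$$

Fix a member $\tau$ of this decomposition and write $c=c(\tau)$. Splitting $X$ and $Y$ into hermitian and anti-hermitian parts shows that $\mathrm{Re}\,u(X,Y)\leq2c\|X\|\|Y\|$, and so $\|u\|\leq2c$. Let $\phi$ and $\psi$ be the density matrices of $(\phi_1+\phi_2)/2$ and $(\psi_1+\psi_2)/2$ in~\eqref{eq:haagerup}. For hermitian $X,Y$ we get
$$|u(X,Y)|\leq4c\sqrt{\tr(\phi X^2)\,\tr(\psi Y^2)}.$$
Put $s=\min\{1,4c/\lambda\}$. Let Alice replace her register by $\phi$ with probability $s$, and let Bob independently do the same with $\psi$. The resulting state $\tau'$ satisfies
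$$\tau'-\tau_A'\otimes\tau_B'=(1-s)^2(\tau-\tau_A\otimes\tau_B),\qquad\tau'_A\geq s\phi,\qquad\tau_B'\geq s\psi.$$
If $s$ is $0$ or $1$, then $\tau'$ is a product state. Otherwise $\nu(\tau')\leq4c/s=\lambda$. In all cases $\frac12\|\tau-\tau'\|_1\leq2s\leq8c/\lambda$. So $\sigma=\E\,\tau'$ has the required properties. For the last claim take $\lambda=1/2$ and use $(k-1)$-extendibility.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}

We have shown that for every $k\geq 3$ and $0\leq\lambda\leq1$, the trace distance from a $k$-exchangeable state to the states with $\mu_\ent\leq\lambda$ has supremum $1-\lambda$ over all dimensions. This is the same value as for unrestricted states. It does not change if the state is also required to be PPT, or if $\mu_\ent$ is replaced by $\nu_\ent$.

Two questions remain open. First, for a small fixed $\delta$, the least dimension in which~\eqref{eq:main} can hold lies between $2^{\Omega(k)}$ and $2^{2^{O(k)}}$, and we do not know its true growth. Second, in Theorem~\ref{thm:ppt} we prove the PPT property only for the two-party marginal. We do not know whether the $k$-partite state can be PPT across every cut.

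\end{document}
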